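\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxed]{algorithm2e}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\QQ{\mathbb Q}
\def\cF{\mathcal F}
\def\cR{\mathcal R}
\def\cL{\mathcal L}
\def\fp{\mathfrak p}
\def\eps{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Size of Approximate Hitting Sets in\\ Infinite Semi-algebraic Range Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\tau(\delta)$ be the least number of points that hit all ranges of an infinite range space, except for a set of ranges of measure at most $\delta$. Elbassioni showed how to find small sets of this kind at a cost polylogarithmic in $\frac1\delta$, assuming, among other things, that some finite set hits {\it every} range. We ask how $\tau(\delta)$ can grow without this assumption. We consider a fixed semi-algebraic range space whose ranges are indexed by a bounded subset of $\RR^b$ with Lebesgue measure. If $\tau$ is finite and unbounded, we prove that it is $(\log\log\frac1\delta)^{\alpha+o(1)}$ for a rational $\alpha\ge1$, or $(\log\frac1\delta)^{\alpha+o(1)}$ for a rational $\alpha>0$, or $(\frac1\delta)^{\alpha+o(1)}$ for a real $\alpha>0$. Every rational exponent allowed here occurs in some dimension. We leave open whether the last exponent is always rational. The classification applies, for instance, to guarding all but a $\delta$-fraction of a compact semi-algebraic art gallery in any dimension.
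\end{abstract}

\section{Introduction}
A range space $\cF=(Q,\cR)$ consists of a set $Q$ of points and a family $\cR$ of subsets of $Q$, called ranges. A point {\it hits} the ranges that contain it. In finite range spaces of bounded VC-dimension, a smallest hitting set can be approximated within a factor logarithmic in its size \cite{BG95,ERS05}. Elbassioni \cite{E16} extended this guarantee to infinite range spaces, by placing a measure on $\cR$ and allowing a $\delta$-fraction of the ranges to be missed. The number of oracle calls in his algorithm grows only like $\log\frac1\delta$.

One hypothesis of that result, (A2) in \cite{E16}, is that a finite set hits every range. It holds for guarding a polygon, but it can fail as soon as the walls are curved. The least size $\tau(\delta)$ of a set that misses measure at most $\delta$ may then tend to infinity, and it bounds from below the work of any algorithm that lists such a set. This leads to our question: {\it which rates of growth can $\tau(\delta)$ have?}

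Bounded VC-dimension alone says little. Countably many disjoint ranges with suitable weights give arbitrarily slow or oscillating growth. The applications in \cite{E16}, however, are all defined by polynomial inequalities. Three rates are easy to obtain in this way. With $y$ uniform in $(0,\frac12]$, the intervals
\[
[y^2,y],\qquad [y,2y],\qquad [y,y+y^2]
\]
give $\tau(\delta)=\Theta(\log\log\frac1\delta)$, $\Theta(\log\frac1\delta)$ and $\Theta(\frac1\delta)$, respectively. We show that higher dimensions and degrees produce no further scales.

\paragraph{Informal main theorem.} Fix a semi-algebraic range space, with Lebesgue measure on a bounded set of range parameters. If $\tau(\delta)$ is finite and unbounded, then it is a power of $\log\log\frac1\delta$, of $\log\frac1\delta$, or of $\frac1\delta$, up to $o(1)$ in the exponent. Over all dimensions, the exponents that occur are exactly the rationals $\alpha\ge1$ in the first case, and exactly the rationals $\alpha>0$ in the second.

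\medskip

Thus $(\log\frac1\delta)^{1/2+o(1)}$ and $(\log\log\frac1\delta)^{3/2+o(1)}$ occur, while $\log^*\frac1\delta$, $(\log\log\frac1\delta)^{1/2}$ and $2^{\sqrt{\log(1/\delta)}}$ do not. Nor can $\tau$ oscillate between two exponents. The difficulty is that $\tau$ is an optimum over an unbounded number of points, so quantifier elimination does not apply to it. The proof has three parts:
\begin{itemize}
\item We approximate $\tau$ by a semi-algebraic function of $\delta$, by running a covering algorithm that has a {\it constant} number of rounds. This shows that the polynomial exponent exists. The algorithm is a continuous version of the distributed algorithm of Kuhn and Wattenhofer \cite{KW05}; see also \cite{BRS94}.
\item For range spaces whose incidence relation is a union of convex polyhedra, we use convexity to show that the exponent is rational, and linear programming to show that unbounded growth is at least logarithmic.
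\item We reduce every range space of subpolynomial growth to finitely many polyhedral ones at scale $\log\frac1\delta$. This builds on the fact that semi-algebraic sets look polyhedral in logarithmic coordinates, due to Alessandrini \cite{A13} and going back to Bergman \cite{B71}. Polyhedral spaces are again semi-algebraic, so the reduction can be repeated. Two applications suffice.
\end{itemize}

Earlier work on tame families gives conditions for a {\it finite} hitting set to exist; see Matou\v sek \cite{M04}, Peterzil and Pillay \cite{PP07}, and And\'ujar Guerrero \cite{AG21}. Growth rates are known for particular problems, such as approximating a smooth convex body by polytopes \cite{G93}. Volumes in semi-algebraic families are described by rational powers and {\it integer} powers of logarithms \cite{CLR00}, so hitting numbers have a strictly richer set of rates. A doubly exponential scale is also extremal in the Ramsey theorem of Bukh and Matou\v sek for semi-algebraic predicates on the line \cite{BuM14}. We know of no published classification of the growth of $\tau$.

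Section~\ref{sec:prelim} collects definitions and tools, and Section~\ref{sec:main} states the result. Sections~\ref{sec:power}--\ref{sec:reduction} carry out the three parts above. Section~\ref{sec:examples} realizes the exponents, and Section~\ref{sec:app} gives geometric applications. Appendix~\ref{sec:alg} shows how to find nearly optimal sets with the oracle of \cite{E16}, without (A2).

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Norms and distances are taken in $\ell_\infty$. We write $\vol$ for Lebesgue measure, and call a set of measure zero {\it null}. The positive constants $c,C,C_0,\ldots$, and those in asymptotic notation, may depend on the range space. The values of $c$ and $C$ may change between statements. Estimates are meant for all sufficiently small $\delta$ and all sufficiently large $T$. For $\zeta\in\RR_{>0}^k$ and $w\in\QQ^k$, let $\zeta^w:=\prod_l\zeta_l^{w_l}$ and $\Log\zeta:=(\ln\zeta_1,\ldots,\ln\zeta_k)$.

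\subsection{Problem definition and assumptions}
The ranges $R_y\subseteq Q$ are indexed by $y\in Y$. We call $\cF$ a {\it semi-algebraic range space of dimension $b$} if:
\begin{itemize}
\item[(S1)] $Q$, $Y$ and $E:=\{(q,y)\in Q\times Y:~q\in R_y\}$ are semi-algebraic;
\item[(S2)] $Y\subseteq[0,1]^b$, where $b\ge1$, and $\vol(Y)>0$.
\end{itemize}
Let $S_q:=\{y\in Y:~q\in R_y\}$. We say that $q$ hits the elements of $S_q$, and define
\[
\tau(\delta):=\min\Big\{|P|:~P\subseteq Q\text{ finite},~\vol\Big(Y\setminus\bigcup_{q\in P}S_q\Big)\le\delta\Big\},
\]
with $\min\emptyset=\infty$. Rescaling a bounded $Y$, or normalizing its measure, multiplies $\delta$ by a constant and does not affect the classification.

Fix polynomials $f_1(q,y),\ldots,f_s(q,y)$ and a Boolean formula $\Phi$ in their signs that defines $E$. Let $D\ge1$ bound their degrees. Let $V$ be the space of polynomials in $y$ of degree at most $D$, and let $m:=\dim V\ge2$.

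\subsection{Semi-algebraic sets}
We use the following facts; see \cite{BPR06,BCR98} for the first three.
\begin{itemize}
\item[(F1)] Sets defined by first-order formulas over the real field are semi-algebraic. Every semi-algebraic family of nonempty sets has a semi-algebraic choice function.
\item[(F2)] A positive semi-algebraic function of $t$ is asymptotic to $ct^\beta$ for some $\beta\in\QQ$ as $t\to0^+$, and likewise as $t\to\infty$. For data over $\QQ$, (F1) is effective and $\beta$ is computable.
\item[(F3)] The boundary of a semi-algebraic set is null, and a null semi-algebraic set lies in the zero set of a nonzero polynomial. A semi-algebraic function is continuous outside such a zero set. If $G\subseteq\RR^k\times\RR^n$ is semi-algebraic, then for all $z\in\RR^k$ outside such a zero set, the fiber of $\overline G$ over $z$ is the closure of the fiber of $G$.
\item[(F4)] If the largest absolute value of a coefficient of $f\in V$ is $1$, then $\vol\{y\in[0,1]^b:~|f(y)|\le t\}=O(t^{1/D})$ \cite{BrG73}.
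\item[(F5)] A compact semi-algebraic set is a finite union of images of real analytic maps on cubes $[-1,1]^n$, each coordinate of which is identically zero or is a monomial times a nowhere vanishing analytic function \cite[Theorem~0.1 and Corollary~4.9]{BM88}.
\end{itemize}

\subsection{A semi-algebraic substitute for volume}
Volume is not a semi-algebraic function of parameters, so we replace it. For a semi-algebraic $X\subseteq[0,1]^k$, define $v(X)$ by induction on $k$. For $k=0$, it is $1$ if $X\neq\emptyset$ and $0$ otherwise. For $k\ge1$, let $X_x$ be the slice with first coordinate $x$, and put
\[
v(X):=\sup_{\lambda>0}\ \lambda\cdot\operatorname{length}\{x\in[0,1]:~v(X_x)\ge\lambda\}.
\]
\begin{lemma}\label{l-vol}
The quantity $v$ is monotone under inclusion, and is a semi-algebraic function of the parameters in any semi-algebraic family. For all $\theta\in(0,1)$, we have $v(X)\le\vol(X)\le\theta^{-k}v(X)^{1-\theta}$.
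\end{lemma}
\begin{proof}
Use induction on $k$. In a semi-algebraic family, the set whose length is taken is a union of boundedly many intervals, so its length is semi-algebraic. Monotonicity is clear, and the lower bound follows from Fubini's theorem. The decreasing rearrangement of $x\mapsto v(X_x)$ is at most $v(X)/x$. Hence $\vol(X)\le\theta^{-(k-1)}\int_0^1(v(X)/x)^{1-\theta}dx=\theta^{-k}v(X)^{1-\theta}$.
\end{proof}

\section{Growth of the hitting number -- Main result}\label{sec:main}

\begin{theorem}[Main Theorem]\label{t-main}
For a semi-algebraic range space of dimension $b$, exactly one of the following holds as $\delta\to0$:
\begin{itemize}
\item[(i)] $\tau(\delta)=O(1)$;
\item[(ii)] $\tau(\delta)=(\log\log\frac1\delta)^{\alpha+o(1)}$ for a rational $\alpha\in[1,b]$;
\item[(iii)] $\tau(\delta)=(\log\frac1\delta)^{\alpha+o(1)}$ for a rational $\alpha\in(0,b]$;
\item[(iv)] $\tau(\delta)=(\frac1\delta)^{\alpha+o(1)}$ for a real $\alpha>0$;
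\item[(v)] $\tau(\delta)=\infty$ for all small $\delta$.
\end{itemize}
In case (ii), $\tau(\delta)$ is $\Omega(\log\log\frac1\delta)$ and $O((\log\log\frac1\delta)^b)$. In case (iii), it is $O(\log^b\frac1\delta)$. In case (iv), if the range space is defined over $\QQ$, then $\alpha$ can be computed to any given accuracy.
\end{theorem}

\begin{theorem}\label{t-examples}
Every rational $\alpha\ge1$ occurs in case (ii), and every rational $\alpha>0$ occurs in cases (iii) and (iv), for a range space of suitable dimension.
\end{theorem}

The $o(1)$ cannot be dropped in general: the rectangles $[y_1,2y_1]\times[y_2^2,y_2]$, for $y\in(0,\frac12]^2$, give $\tau(\delta)=\Theta(\log\frac1\delta\cdot\log\log\frac1\delta)$.

\begin{remark}
Suppose that $Q$ is compact, $E$ is closed, and $Y$ is the closure of its interior. Then case (i) is equivalent to the existence of a finite hitting set, as in (A2). Indeed, take a convergent sequence of $n$-tuples of points whose missed volume tends to $0$. A range missed by the limit is missed by all late tuples. By Fatou's lemma, the limit misses a null set. This set is relatively open in $Y$, and hence empty.
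\end{remark}

\section{The polynomial exponent}\label{sec:power}

\begin{lemma}\label{l-poly}
Unless case (v) holds, $\tau(\delta)\le\delta^{-A}$ for some positive integer $A$.
\end{lemma}
\begin{proof}
Let $r(y)$ be the supremum of the radii of the cubes centered at $y$ that lie in a single $S_q$, or $0$ if there is none. Each $S_q$ meets $\{r=0\}$ only in its boundary. So if $\{r=0\}$ is not null, case (v) holds. Otherwise the semi-algebraic function $t\mapsto v(\{r\le t\})$ tends to $0$ with $t$. By (F2) and Lemma~\ref{l-vol}, $\vol\{r\le t\}\le t^c$ for small $t$. Take a grid of mesh $t=\delta^{1/c}$. Each of its $O(t^{-b})$ cells that meets $\{r>t\}$ lies in a single $S_q$.
\end{proof}

\begin{proposition}\label{p-power}
Unless case (v) holds, $\alpha:=\lim_{\delta\to0}\log\tau(\delta)/\log\frac1\delta$ exists and is finite. For data over $\QQ$, it can be computed to any given accuracy.
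\end{proposition}

\subsection{The algorithm}
Fix $\eps\le\frac12$ such that $1/\eps$ is a positive integer. We first equip the points with a measure in which every point has many near-copies. Scale each nonzero polynomial $f_j(q,\cdot)$ by a positive factor so that its largest coefficient has absolute value $1$. List the $sm$ coefficients, and map $[-1,1]$ affinely onto $[\frac14,\frac34]$, to get a vector $a(q)$.

Let $\kappa:=\delta^{D(A+3)}$, and suppose that $\|a(q)-a(q')\|\le2\kappa$. Then $f_j(q,\cdot)$ is the zero polynomial if and only if $f_j(q',\cdot)$ is. The other scaled polynomials can differ in sign only where they are $O(\kappa)$. By (F4),
\begin{equation}\label{e-copy}
\vol(S_q\,\triangle\,S_{q'})=O(\delta^{A+3}).
\end{equation}
Let $X\subseteq[0,1]^{sm}$ be the open $\kappa$-neighborhood of $a(Q)$. For $x\in X$, choose $q(x)$ with $\|a(q(x))-x\|<\kappa$, semi-algebraically in $(x,\delta)$. Write $S_x:=S_{q(x)}$. Let $I:=(A+2)/\eps+1$, and define the integer $J$ by $\delta^{J\eps}=\kappa^{sm}\delta^{A+4}$.

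\medskip
\begin{algorithm}[H]
\SetAlgoLined
$U\gets Y$; $Z\gets0$\\
\For{$\theta=\delta^{\eps},\delta^{2\eps},\ldots,\delta^{I\eps}$}{
  {\bf if} $v(U)<2\delta$ {\bf then return} $Z$\\
  $Z\gets\max\{Z,\,v(U)/\theta\}$\\
  \For{$\gamma=\delta^{\eps},\delta^{2\eps},\ldots,\delta^{J\eps}$}{
    $H\gets\{x\in X:~v(S_x\cap U)>\theta\}$\\
    $W\gets\{y\in U:~v(\{x\in H:~y\in S_x\})>\gamma\}$\\
    $U\gets U\setminus W$\\
  }
}
\caption{Estimating $\tau(\delta)$ in a constant number of rounds}
\end{algorithm}
\medskip

Neither $I$ nor $J$ depends on $\delta$. By (F1) and Lemma~\ref{l-vol}, the final value of $Z$ is therefore a semi-algebraic function of $\delta$.

\subsection{Analysis}
Write $f\lesssim g$ if $f\le g\cdot(\log\frac1\delta)^{O(1)}$, where the constant may depend on $\eps$. Lemma~\ref{l-vol}, with its parameter set to $1/\ln\frac1\delta$, shows that $v(B)\le t$ implies $\vol(B)\lesssim t$ whenever $t\ge\delta^{O(1)}$. We call an iteration of the outer loop a {\it phase}. Note that $\theta\ge\delta^{A+3}$ throughout.

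\begin{lemma}\label{l-Z}
The algorithm returns a value $Z>0$ with $Z\lesssim\delta^{-\eps}\tau(\delta)$ and $\tau(\delta^{1-\eps})\lesssim\delta^{-\eps}Z$.
\end{lemma}
\begin{proof}
Within a phase, $U$ and $H$ only shrink. So when $H$ is computed for a value $\gamma$, every $y\in U$ satisfies $v(\{x\in H:~y\in S_x\})\le\gamma\delta^{-\eps}$. (For the first value of $\gamma$, this says $v\le1$.) By Fubini's theorem,
\begin{equation}\label{e-count}
\theta\vol(H)\le\int_H\vol(S_x\cap U)\,dx=\int_U\vol\{x\in H:~y\in S_x\}\,dy\lesssim\gamma\delta^{-\eps}\vol(U).
\end{equation}

\noindent{\it The bound on $Z$:} Recompute $H$ at the end of a phase. The same count gives $\theta\vol(H)\lesssim\delta^{J\eps}$, so $\vol(H)<\kappa^{sm}$. Hence, for every $q\in Q$, there is an $x\in X\setminus H$ within distance $\kappa$ of $a(q)$. By \eqref{e-copy}, $\vol(S_q\cap U)\lesssim\theta$.

Thus, at the start of the phase with value $\theta$, every $q$ satisfies $\vol(S_q\cap U)\lesssim\theta\delta^{-\eps}$; this is trivial in the first phase. If the algorithm does not return at this moment, then $\vol(U)\ge2\delta$, and an optimal set for $\tau(\delta)$ hits at least half of $U$. Therefore
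\[
2\delta\le v(U)\le\vol(U)\lesssim\tau(\delta)\,\theta\delta^{-\eps}.
\]
This bounds $Z$. In the last phase the right-hand side is at most $\delta^2$, so the algorithm does return. It executes the first phase since $v(Y)>0$, and so $Z>0$.

\smallskip
\noindent{\it The bound on $\tau$:} During a phase we have $\vol(U)\lesssim Z\theta$, so \eqref{e-count} gives $\vol(H)/\gamma\lesssim\delta^{-\eps}Z$. Suppose that $W\ne\emptyset$, and let $x$ be uniform in $H$. Then $q(x)$ hits each $y\in W$ with probability at least $\gamma/\vol(H)$. So $\lceil2\ln\frac1\delta\cdot\vol(H)/\gamma\rceil$ independent samples miss a part of $W$ of expected volume at most $\delta^2$. There are at most $IJ$ sets $W$, and the final $U$ has volume $\lesssim\delta$. Hence some set of $\lesssim\delta^{-\eps}Z$ points misses volume at most $\delta^{1-\eps}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-power}]
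By (F2), $Z\sim c\delta^{-\beta}$ for some $\beta\in\QQ$. Let $\alpha_-\le\alpha_+\le A$ be the lower and upper limits of $\log\tau(\delta)/\log\frac1\delta$. Lemma~\ref{l-Z} gives $\beta-\eps\le\alpha_-$ and $(1-\eps)\alpha_+\le\beta+\eps$. So both limits lie within $(A+1)\eps$ of $\beta$. As $\eps$ can be arbitrarily small, they are equal. For data over $\QQ$, both $A$ and $\beta$ are computable by (F2).
\end{proof}

\section{Polyhedral range spaces}\label{sec:polyhedral}
A {\it polyhedral space} of dimension $k\ge1$ is specified as follows.
\begin{itemize}
\item Its ranges are indexed by a nonempty set $\Omega=\{\xi\in\RR^k:~\ell(\xi)\ge M\text{ for all }\ell\in\cL\}$, where $\cL$ is a finite set of linear forms and $M\ge1$.
\item There are finitely many closed convex polyhedra $\Pi_i\subseteq\RR^k\times\RR^{n_i}$, each containing the cube $[-1,1]^{k+n_i}$. The points are the pairs $(i,u)$ with $u\in\RR^{n_i}$, and $(i,u)$ hits $\xi$ if $(\xi,u)\in\Pi_i$.
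\end{itemize}
Let $N(T)$ be the least number of points that hit all of $\Omega_T:=\{\xi\in\Omega:~\|\xi\|\le T\}$. Note that $\lambda\Omega\subseteq\Omega$ for $\lambda\ge1$. {\it In this section we assume that $N(T)$ is finite for all $T$.}

\subsection{Scaling}
\begin{lemma}\label{l-scale}
(a) $N(T)=O(T^k)$.

(b) If $P$ hits all of $\Omega_T$ except for volume less than $1$, then $N(cT)\le|P|$.

(c) There is a semi-algebraic range space of dimension $k$ whose hitting function $\tau'$ satisfies $\tau'(k/T)\le N(T)$ and $N(cT)\le\tau'(T^{-3k})$.
\end{lemma}
\begin{proof}
(a) For $\xi\in\Omega$, some point $(i,u)$ hits $2\xi$. By convexity, $(i,u/2)$ hits the cube of radius $\frac12$ around $\xi$. Now use a grid of mesh $\frac12$.

(b) Fix a cube $B$ of volume $1$ on which all forms in $\cL$ are positive. Fix $\lambda$ such that all points of $B$ have norm at most $\lambda-1$. For $\xi\in\Omega_{T/(2\lambda)}$, the cube $\lambda\xi+B$ lies in $\Omega_T$, so some $(i,u)\in P$ hits one of its points. Then $(\lambda\xi,u)\in\Pi_i+(\lambda-1)\Pi_i=\lambda\Pi_i$, so $(i,u/\lambda)$ hits $\xi$.

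(c) Reindex the ranges by applying $x\mapsto\frac12(1+\frac{x}{1+|x|})$ to each coordinate of $\xi$. The image of $\Omega\setminus\Omega_T$ has volume at most $k/T$. The image of a subset of $\Omega_T$ of volume at least $1$ has volume at least $(2(1+T)^2)^{-k}>T^{-3k}$. Apply (b).
\end{proof}

\subsection{Rationality of the exponent}
\begin{lemma}\label{l-rational}
$N(T)=T^{\alpha+o(1)}$ for a rational $\alpha\in[0,k]$.
\end{lemma}
\begin{proof}
All simplices here are $k$-dimensional. Call a simplex {\it small} if one point hits all of it, and define
\[
Z(T):=\sup_{\text{simplices }\Delta\subseteq\Omega_T}\ \ \inf_{\text{small }K\subseteq\Delta}\ \frac{\vol(\Delta)}{\vol(K)}.
\]
Some point hits a $1/N(T)$ fraction of $\Delta$. The part it hits is a polytope with $O(1)$ facets, and so is a union of $O(1)$ simplices. Hence $1\le Z(T)=O(N(T))$. Since $Z$ is semi-algebraic, $Z(T)\sim cT^\alpha$ for a rational $\alpha\in[0,k]$. It remains to bound $N$ from above.

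Let $D_i$ be the projection of $\Pi_i$ to $\RR^k$. Cut $\Omega_T$ into $O(1)$ simplices, each of which, for every $i$, either lies in $D_i$ or meets it in a null set. Let $\Delta$ be a simplex inside one of them, and let $\theta\in(0,1)$. Choose a small $K\subseteq\Delta$ with $\vol(K)\ge\vol(\Delta)/(2Z(T))$, hit by a point $(i,u)$. Then $\Delta\subseteq D_i$, so each $\xi\in\Delta$ is hit by a point $(i,u_\xi)$. By convexity, $(i,(1-\theta)u_\xi+\theta u)$ hits all of $(1-\theta)\xi+\theta K$.

Let $o$ be the centroid of $K$, and put $K_0:=K-o$ and $\Delta':=(1-\theta)\Delta+\theta o$. We have shown that, for every $z\in\Delta'$, the simplex $z+\theta K_0\subseteq\Delta$ is small. Take a maximal set of points $z\in\Delta'$ for which the simplices $z+\frac{\theta}{k+1}K_0$ are disjoint. Comparing volumes, it has $O(Z(T)\theta^{-k})$ elements. Since $K_0-K_0\subseteq(k+1)K_0$, maximality implies that the corresponding simplices $z+\theta K_0$ cover $\Delta'$. The closure of $\Delta\setminus\Delta'$ has volume at most $k\theta\vol(\Delta)$, and can be cut into $O(1)$ simplices.

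Fix an integer $j$, set $\theta:=T^{-(k+1)/j}$, and repeat this step on the remaining simplices, to depth $j$. The volume left is at most $(k\theta)^j(2T)^k<1$. By Lemma~\ref{l-scale}(b),
\[
N(cT)\le C^j\,Z(T)\,T^{k(k+1)/j}.
\]
As $j$ is arbitrary, the lemma follows.
\end{proof}

\subsection{A gap below logarithmic growth}
\begin{lemma}\label{l-gap}
Either $N$ is bounded, or $N(T)=\Omega(\log T)$.
\end{lemma}
\begin{proof}
The point $(i,u)$ hits a polyhedron $\{\xi:~A_i\xi\le B_iu+c_i\}$. Call the entries of $B_iu+c_i$ its {\it offsets}. We use two standard consequences of Cramer's rule for systems of linear inequalities whose rows come from a fixed finite set and whose right-hand sides are $O(R)$, where $R\ge1$. First, a solvable system has a solution of norm $O(R)$, even if some inequalities are strict. Second, the maximum of a fixed objective is $O(R)$ or infinite.

Let $K$ be a large constant. Suppose that $N(T)\le c\log T$ for some large $T$, with $c$ small in terms of $K$, and let $P$ be an optimal set. Its points have $O(c\log T)$ offsets in total. So there is a power $R\ge1$ of $K$, with $KR\le T$, such that no offset has absolute value in $(R,KR]$. Let $P'$ consist of the points of $P$ with no offset below $-KR$. The {\it enlargement} of a point of $P'$ is the polyhedron obtained by deleting its inequalities with offset above $KR$.

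The enlargements cover $\Omega$. Otherwise, choose a violated inequality from each, and add the inequalities of $\Omega$. The first consequence gives an uncovered $\xi\in\Omega$ of norm $O(R)$, with a constant independent of $K$. As $K$ is large, $\xi\in\Omega_T$, so some point $(i,u)\in P$ hits $\xi$. This point is in $P'$ because $\|A_i\xi\|\le KR$. Its enlargement contains $\xi$, a contradiction.

For $(i,u)\in P'$, now maximize $x$ over $(u',x)$, requiring that each retained offset of $(i,u')$ be at least its value at $u$, and that each deleted offset be at least $x$. The right-hand sides of this program are $O(R)$, and its value exceeds $KR$. So it is unbounded. Hence any bounded part of the enlargement is hit by a single point. It follows that $N(T')\le|P|$ for all $T'$.
\end{proof}

\section{Reduction to polyhedral range spaces}\label{sec:reduction}

\begin{proposition}\label{p-reduction}
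Consider a semi-algebraic range space of dimension $b$ for which $\tau$ is finite. There are finitely many polyhedral spaces of dimension at most $b$ such that the maximum $N$ of their (possibly infinite) hitting functions satisfies
\[
c\,N\!\left(\frac{c\ln(1/\delta)}{\ln(\tau(\delta)+2)}\right)\le\tau(\delta)\le C\,N\!\left(C\ln\frac1\delta\right).
\]
\end{proposition}

\subsection{Semi-algebraic sets in logarithmic coordinates}
Throughout this section, $\xi=\Log\zeta$. Call a subset of $\RR^k$ {\it thin} if it lies within bounded distance of a finite union of rational hyperplanes through the origin. At a positive zero of a nonzero polynomial, the two largest terms are within a constant factor in absolute value. So the logarithms of these zeros form a thin set.

The next two lemmas are variants of the results in \cite{A13}. We need bounded errors and control of individual fibers, so we give proofs.

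\begin{lemma}\label{l-monomial}
Let $f:\RR_{>0}^k\to[0,\infty)$ be semi-algebraic. There is a thin set such that, on every connected set of vectors $\xi$ that avoids it, either $f(\zeta)\equiv0$, or $\ln f(\zeta)=\ell(\xi)+O(1)$ for a rational linear form $\ell$.
\end{lemma}
\begin{proof}
By (F3), a nonzero polynomial vanishes on the graph of $f$, and outside a thin set $f$ is continuous with locally constant sign. Where $f>0$, the two largest terms of this polynomial are within a constant factor. Outside a thin set they involve different powers of $f$, so $\ln f$ is within a constant of one of finitely many rational forms. Outside a further thin set this form is unique, and hence locally constant.
\end{proof}

\begin{lemma}\label{l-cones}
Let $G\subseteq\RR_{>0}^k\times\RR_{>0}^n$ be semi-algebraic, with $k\ge1$. There are a finite union $\Sigma$ of closed convex polyhedral cones, a thin set $W\subseteq\RR^k$, and a constant $C$ such that:
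\begin{itemize}
\item[(a)] every point of $\Log G$ is within distance $C$ of $\Sigma$;
\item[(b)] if $\xi\notin W$ and $\dist((\xi,u),\Sigma)\le1$, then $(\xi,u')\in\Log G$ for some $u'$ with $\|u'-u\|\le C$.
\end{itemize}
\end{lemma}
\begin{proof}
Splitting $G$ and inverting coordinates, we may assume that $G\subseteq(0,1]^{k+n}$. Apply (F5) to $\overline G$, and discard the maps with an identically zero coordinate. On each orthant of each cube, with variables $z_j$, substitute $|z_j|=e^{-t_j}$ and take logarithms. We obtain finitely many maps $t\mapsto At+g(t)$, defined for $t\ge0$, where $A$ is an integer matrix and $g$ is continuous with $\|g\|\le C_0$. Their images lie in $\Log(\overline G\cap\RR_{>0}^{k+n})$ and together are dense in it. Let $\Sigma$ be the union of the cones $\{At:~t\ge0\}$. Then (a) holds.

For (b), let $(\xi,u)$ be within distance $1$ of $At$, and let $A'$ and $g'$ be the first $k$ rows of $A$ and $g$. Choose a constant $C_1>0$ that is at least $(C_0+1)\|B^{-1}\|$ for every nonsingular $k\times k$ submatrix $B$ of $A'$. If the columns $j$ of $A'$ with $t_j\ge C_1$ do not span $\RR^k$, then $\xi$ lies in a fixed thin set, which we include in $W$. Otherwise, let $B$ consist of $k$ independent such columns. Consider the cube of vectors $t'$ that are supported on these $k$ indices and satisfy $\|t'\|\le C_1$. On this cube $t+t'\ge0$, and the map
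\[
t'\mapsto B^{-1}\big(\xi-A't-g'(t+t')\big)
\]
sends the cube to itself. By Brouwer's theorem it has a fixed point, at which $A'(t+t')+g'(t+t')=\xi$. So the fiber of $\overline G$ over $\zeta$ contains a point whose logarithm is within $O(1)$ of $u$. By (F3), the same holds for $G$ after enlarging $W$.
\end{proof}

\subsection{Local monomial models}
We localize using ultrafilters, that is, types in the sense of model theory. Call an ultrafilter $\fp$ on the Boolean algebra of semi-algebraic subsets of $Y$ {\it generic} if it contains no null set. Every semi-algebraic function $f$ defined on a member of $\fp$ has a limit along $\fp$, namely $\sup\{t:~\{f>t\}\in\fp\}\in[-\infty,\infty]$. We fix a generic $\fp$ until the proof of Proposition~\ref{p-reduction}.

\begin{lemma}\label{l-basis}
There are a basis $\eta_1,\ldots,\eta_m$ of $V$, positive on a member of $\fp$, a subtuple $\zeta(y)$ of this basis of length $k\in[1,b]$, and distinct vectors $w_1,\ldots,w_m\in\QQ^k$ such that, along $\fp$:
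\begin{itemize}
\item[(a)] $\eta_i(y)/\zeta(y)^{w_i}\to1$ for all $i$;
\item[(b)] $\ell(\Log\zeta(y))$ tends to $+\infty$ or $-\infty$ for every nonzero rational linear form $\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
A nonzero polynomial has constant nonzero sign on a member of $\fp$. From any basis of $V$, take an element that is largest in absolute value on a member of $\fp$, make it positive, and call it $\eta_1$. Subtract multiples of $\eta_1$ from the other elements so that their ratios to $\eta_1$ tend to $0$, and repeat with these elements. This gives a positive basis with $\eta_{i+1}/\eta_i\to0$.

The exponents $n\in\QQ^m$ for which $\eta^n$ has a finite positive limit form a subspace $\Lambda$. Let $\zeta$ consist of elements $\eta_i$ whose unit vectors form a basis of $\QQ^m/\Lambda$. Then (b) holds, and (a) holds after rescaling the other $\eta_i$. The $w_i$ are distinct because $\eta_{i+1}/\eta_i\to0$. As $m\ge2$, this forces $k\ge1$. By (b), every nonzero polynomial in $\zeta$ has one dominant term along $\fp$. So the coordinates of $\zeta$ are algebraically independent, and $k\le b$.
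\end{proof}

Call a rational form {\it positive} if its limit in (b) is $+\infty$. A {\it chamber} is a set $\Omega=\{\xi:~\ell(\xi)\ge M\text{ for all }\ell\in\cL\}$, with $\cL$ a finite set of positive forms and $M\ge1$. A chamber is convex, and it contains $\Log\zeta(y)$ for all $y$ in a member of $\fp$. By enlarging $\cL$ and $M$, we can shrink a chamber to avoid any given thin set.

Let $Y^\circ\in\fp$ be the interior of $\{y\in Y:~\eta_i(y)>0\text{ for all }i\}$. For $y\in Y^\circ$ and $\zeta\in\RR_{>0}^k$, put
\[
\err(y,\zeta):=\max_i|\eta_i(y)/\zeta^{w_i}-1|.
\]
The next lemma shows that the monomial vectors $(\zeta^{w_i})_i$ are approximated by many actual ranges.

\begin{lemma}\label{l-cube}
There are a chamber $\Omega$ and a form $\ell_0$ in its list $\cL$ with the following property. For every $\xi\in\Omega$, the set $Y^\circ$ contains a cube of volume at least $ce^{-C\|\xi\|}$ on which $\err(\cdot,\zeta)<e^{-\ell_0(\xi)}$.
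\end{lemma}
\begin{proof}
Apply Lemma~\ref{l-monomial} to $f(\zeta):=\inf_{y\in Y^\circ}\err(y,\zeta)$. On some chamber, either $f\equiv0$ or $\ln f=\ell+O(1)$. In the first case, let $\ell_0$ be any positive form. In the second, $\ell_0:=-\ell/2$ is positive, because $f(\zeta(y))\to0$ along $\fp$. After adding $\ell_0$ to $\cL$ and increasing $M$, we have $f<e^{-\ell_0}$ on the chamber.

Let $r(\zeta)$ be the supremum of the volumes of the cubes in $Y^\circ$ on which $\err(\cdot,\zeta)<e^{-\ell_0(\xi)}$, or $0$ if there is none. It is semi-algebraic, since $e^{-\ell_0(\xi)}$ is a monomial in $\zeta$ with rational exponents. It is positive on the chamber, since $Y^\circ$ is open. Apply Lemma~\ref{l-monomial} to $r$ and shrink the chamber again.
\end{proof}

\subsection{The polyhedral space of an ultrafilter}
Write $f_j(q,y)=\sum_ia_{ji}(q)\eta_i(y)$, and put $F_j(q,\zeta):=\sum_ia_{ji}(q)\zeta^{w_i}$. For $\rho\in(0,1]$, say that $q$ {\it captures $\zeta$ with margin $\rho$} if the signs of the $F_j(q,\zeta)$ satisfy $\Phi$ and
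\begin{equation}\label{e-margin}
|F_j(q,\zeta)|\ge\rho\sum_i|a_{ji}(q)|\,\zeta^{w_i}\qquad\text{for all }j.
\end{equation}
Under \eqref{e-margin}, multiplying the terms of $F_j$ by factors in $(1-\rho,1+\rho)$ does not change its sign.

The {\it pattern} of $q$ is the list of the signs of the $a_{ji}(q)$. Let $u(q)$ list the values $\ln|a_{ji}(q)|$ for the nonzero coefficients. For each pattern $\pi$, define a semi-algebraic set $G_\pi$ by
\[
\Log G_\pi=\{(\xi,u(q),\ln\rho):~q\in Q\text{ has pattern }\pi\text{ and captures }\zeta\text{ with margin }\rho\}.
\]
Apply Lemma~\ref{l-cones} to every $G_\pi$, with a common constant $C_2$. List all the resulting cones as $\Sigma_1,\Sigma_2,\ldots$, each labeled by its pattern. Shrink the chamber $\Omega$ of Lemma~\ref{l-cube} to avoid the resulting thin sets. Together with the polyhedra
\[
\Pi_i:=\{(\xi,u):~\dist((\xi,u,0),\Sigma_i)\le1\},
\]
it defines a polyhedral space. Let $N_\fp$ be its hitting function.

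\begin{lemma}\label{l-upper}
There is a set $U_\fp\in\fp$ such that $O(N_\fp(T))$ points of $Q$ hit all of $U_\fp$ except for volume $O(e^{-T/D})$.
\end{lemma}
\begin{proof}
Let $\rho_0:=e^{-C_2}$ and
\[
U_\fp:=\{y\in Y^\circ:~\Log\zeta(y)\in\Omega,~\err(y,\zeta(y))\le\rho_0/4\}.
\]
The polynomials $\zeta_l$ are bounded on $Y$. So $\|\Log\zeta(y)\|>T$ forces $\zeta_l(y)<e^{-T}$ for some $l$. By (F4), this happens on volume $O(e^{-T/D})$. It is therefore enough to show, for each point $(i,u)$ of the polyhedral space, that $O(1)$ points of $Q$ hit all $y\in U_\fp$ for which $(i,u)$ hits $\Log\zeta(y)$.

Let $\pi$ be the pattern of $\Sigma_i$. Cut the cube of radius $C_2$ around $u$ into $O(1)$ boxes of side at most $\ln(1+\rho_0/4)$. For each box, select one $q'\in Q$ of pattern $\pi$ with $u(q')$ in the box, if there is one.

Given $y$ as above, Lemma~\ref{l-cones}(b) yields a $q$ of pattern $\pi$, with $\|u(q)-u\|\le C_2$, that captures $\zeta(y)$ with margin $\rho_0$. Let $q'$ be the point selected for a box containing $u(q)$. The terms of $f_j(q',y)$ are those of $F_j(q,\zeta(y))$, multiplied by factors between $(1-\rho_0/4)^2$ and $(1+\rho_0/4)^2$. These factors lie in $(1-\rho_0,1+\rho_0)$. So the signs agree, and $q'$ hits $y$.
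\end{proof}

In the other direction, an optimal set need not hit anything with constant margin. We show that $n$ points achieve margin $n^{-O(1)}$, and absorb this loss by rescaling the cones.

\begin{lemma}\label{l-lower}
If $n:=\tau(\delta)$ is finite, then $N_\fp\big(c\ln\frac1\delta/\ln(n+2)\big)=O(n)$.
\end{lemma}
\begin{proof}
Let $P$ be an optimal set, and let $\lambda:=C_3\ln(n+2)$ for a large constant $C_3$. Consider the $O(n)$ points $(i,u(q)/\lambda)$, where $q\in P$ and $\Sigma_i$ has the pattern of $q$. We show that they hit every $\xi\in\Omega$ with $\lambda\|\xi\|\le c'\ln\frac1\delta$, for a small constant $c'$.

\smallskip
\noindent{\it Obtaining a margin:} Fix $z\in\QQ^k$ such that the numbers $\langle w_i,z\rangle$ are distinct integers. For $x\in[1,2]$, let $\xi'=\Log\zeta':=\lambda\xi+z\ln x$. Up to a power of $x$, each $F_j(q,\zeta')$ is a polynomial $g(x)$ of degree at most a constant $d$, and distinct terms of $F_j$ give distinct monomials of $g$. For $q\in P$, the nonzero polynomials among these have $O(n)$ complex roots in total. Choose $x$ at distance at least $\sigma=\Omega(1/n)$ from all of them, with $\sigma\le1$. Every root $r$ then satisfies $|x-r|\ge\frac\sigma4(1+|r|)$. If $g\neq0$ has coefficients $g_l$ and leading coefficient $g_*$, it follows that
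\[
|g(x)|\ge\Big(\frac\sigma4\Big)^d|g_*|\prod_r(1+|r|)\ge\Big(\frac\sigma4\Big)^d\sum_l|g_l|\ge\Big(\frac\sigma8\Big)^d\sum_l|g_l|x^l.
\]
So \eqref{e-margin} holds at $\zeta'$ for every $q\in P$, with $\rho:=(\sigma/8)^d$. Note that $\ln\frac1\rho=O(\ln(n+2))$.

\smallskip
\noindent{\it Finding a point of $P$:} For all $\ell\in\cL$ we have $\ell(\xi')\ge\lambda M-O(1)$. For large $C_3$, this gives $\xi'\in\Omega$ and $e^{-\ell_0(\xi')}<\rho$. For small $c'$, the cube that Lemma~\ref{l-cube} provides for $\xi'$ has volume greater than $\delta$. So some $q\in P$ hits some $y$ in this cube. As $\err(y,\zeta')<\rho$, the signs of $F_j(q,\zeta')$ and $f_j(q,y)$ agree. Thus $q$ captures $\zeta'$ with margin $\rho$.

\smallskip
\noindent{\it Rescaling:} By Lemma~\ref{l-cones}(a), $(\xi',u(q),\ln\rho)$ is within distance $C_2$ of a cone $\Sigma_i$ with the pattern of $q$. Hence, for large $C_3$,
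\[
\dist((\lambda\xi,u(q),0),\Sigma_i)\le O(1)+\ln\tfrac1\rho\le\lambda.
\]
Since $\Sigma_i$ is a cone, dividing by $\lambda$ shows that $(i,u(q)/\lambda)$ hits $\xi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p-reduction}]
Finitely many of the sets $U_\fp$ cover $Y$ up to a null set. Otherwise their complements, together with the complements of the null semi-algebraic sets, would have the finite intersection property. They would then extend to a generic ultrafilter $\fp$ with $U_\fp\notin\fp$. Take the polyhedral spaces of such a finite family. Lemma~\ref{l-lower} gives the lower bound, and Lemma~\ref{l-upper} with $T=C\ln\frac1\delta$ gives the upper bound.
\end{proof}

\subsection{Proof of the main theorem}
\begin{lemma}\label{l-sub}
Suppose that $\tau(\delta)=\delta^{-o(1)}$, and put $T:=\ln\frac1\delta$. Then the function $N$ of Proposition~\ref{p-reduction} is finite, and
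\begin{equation}\label{e-sandwich}
c\,N(cT/\ln T)\le\tau(\delta)\le C\,N(CT)=O(T^b).
\end{equation}
Moreover, both $N(T)$ and $\tau(\delta)$ are $T^{\beta+o(1)}$ for the same rational $\beta\in[0,b]$.
\end{lemma}
\begin{proof}
The argument of $N$ in the lower bound of Proposition~\ref{p-reduction} tends to infinity. As $N$ is non-decreasing, it is finite everywhere. By Lemma~\ref{l-scale}(a), $\tau(\delta)=O(T^b)$. Substituting this into the lower bound gives \eqref{e-sandwich}. The last statement follows from Lemma~\ref{l-rational}, taking the largest of the finitely many exponents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
The five cases are mutually exclusive. Suppose that (iv) and (v) fail. By Proposition~\ref{p-power}, Lemma~\ref{l-sub} applies. If $\beta>0$, we are in case (iii).

Let $\beta=0$, and let $N_1,\ldots,N_r$ be the hitting functions whose maximum is $N$. Each is $T^{o(1)}$. So the function $\tau'_i$ given by Lemma~\ref{l-scale}(c) is $\delta^{-o(1)}$, and Lemma~\ref{l-sub} applies to it as well. Translating back by Lemma~\ref{l-scale}(c), we get
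\[
N_i(T)=(\log T)^{\alpha_i+o(1)}\qquad\text{and}\qquad N_i(T)=O(\log^bT),
\]
for a rational $\alpha_i\in[0,b]$. Let $\alpha:=\max_i\alpha_i$. By \eqref{e-sandwich}, $\tau(\delta)$ is $(\log\log\frac1\delta)^{\alpha+o(1)}$ and $O((\log\log\frac1\delta)^b)$. If every $N_i$ is bounded, we are in case (i). Otherwise Lemma~\ref{l-gap} and \eqref{e-sandwich} give $\tau(\delta)=\Omega(\log\log\frac1\delta)$. Then $\alpha\ge1$, and we are in case (ii).
\end{proof}

\section{Realizing the exponents}\label{sec:examples}
We prove Theorem~\ref{t-examples}. For case (iv), take $Q=\RR$ and $R_y=[y,y+y^{1+\alpha}]$ for $y\in(0,1]$. Hitting all of a block $[t,2t]\subseteq Y$, or half of it, takes $\Theta(t^{-\alpha})$ points. So $\tau(\delta)=\Theta(\delta^{-\alpha})$.

For the other cases we describe the ranges in coordinates $x_l\ge0$, where $y_l=2^{-x_l}$ in case (iii) and $y_l=2^{-2^{x_l}}$ in case (ii). The coordinates of the points are transformed in the same way, which makes the conditions below semi-algebraic. In each construction we verify two properties:
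\begin{itemize}
\item[(U)] $T^\alpha(\log T)^{O(1)}$ points hit all $x$ with $\|x\|\le T$.
\item[(L)] There is a random $x$, with norm $O(T)$ and density at most $1$, that each point hits with probability $O(T^{-\alpha})$.
\end{itemize}
These suffice. Let $L$ be $\log\frac1\delta$ in case (iii) and $\log\log\frac1\delta$ in case (ii). For $T=CL$, the ranges left by (U) have volume at most $\delta$. For $T=cL$, the distribution in (L) has density at most $\frac1{2\delta}$ in the coordinates $y$. So a set that misses volume at most $\delta$ hits $x$ with probability at least $\frac12$, and has $\Omega(T^\alpha)$ points.

We can increase $\alpha$ by $1$ by adding a range coordinate $x'$, a point coordinate $a'$, and the requirement $a'\in[x',x'+1]$. So we only need $\alpha\in(0,1]$ in case (iii), and $\alpha\in[1,2]$ in case (ii).

\subsection{Powers of the logarithm}
Let $\alpha=r/j$ with $1\le r\le j$. The ranges are indexed by $x_1\le\cdots\le x_j$, with $x_1\ge x_0:=1$. A point consists of an $r$-element set $I\subseteq\{1,\ldots,j\}$ and reals $a_i$ for $i\in I$. It hits $x$ if $a_i\in[x_i,x_i+x_{i-1}]$ for all $i\in I$.

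For (U), round each $x_i$ down to a power of two $g_i$. There are $O(\log^jT)$ outcomes. The $j$ ratios $g_i/g_{i-1}$ have product at most $T$, so some $r$ of them have product at most $T^{r/j}$. Take their indices as $I$. Each $a_i$ can be chosen among the $O(g_i/g_{i-1})$ multiples of $g_{i-1}$ in $[0,4g_i]$.

For (L), choose the $x_i$ independently and uniformly in $[T^{i/j},2T^{i/j}]$. Given the earlier coordinates, the condition for $i\in I$ holds with probability at most $2T^{-1/j}$.

\subsection{Powers of the double logarithm}
Let $\alpha=1+r/j$ with $j\ge1$ and $0\le r\le j$. There is one coordinate $x_l$ for each leaf $l$ of a complete binary tree of height $j$. For a node $\nu$, let $I_\nu:=[\min x_l,\max x_l+1]$, where $l$ ranges over the leaves of the subtree rooted at $\nu$. A point consists of a leaf $l$, a choice $\nu_1,\ldots,\nu_r$ of $r$ of the $j$ siblings of the nodes on the path to $l$, and reals $a_0,\ldots,a_r$. It hits $x$ if $a_0\in I_l$ and $a_t\in I_{\nu_t}$ for $t=1,\ldots,r$.

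For (U), descend from the root, always into a child with the shorter interval, to reach a leaf $l$. Let $1=g_0\le\cdots\le g_j\le T+1$ be the lengths of the intervals on the path from $l$ to the root, rounded down to powers of two. There are $O(\log^jT)$ outcomes. Choose $a_0\in I_l$ among $O(T)$ integers. The interval of the sibling of height $i-1$ has length at least $g_{i-1}$ and lies within $2g_i$ of $a_0$. So one of $O(g_i/g_{i-1})$ multiples of $g_{i-1}$ lies in it. Choose the $r$ siblings with the smallest ratios; the product of these ratios is $O(T^{r/j})$.

For (L), give the root a uniform random number in $[0,T]$, and give each node of height $i<j$ an independent uniform number in $[0,T^{(i+1)/j}]$. Let $x_l$ be the sum of the numbers on the path to $l$. A node of height $i$ has an interval of length $O(T^{i/j})$. Fix a point, and condition on all numbers except those of the root and of $\nu_1,\ldots,\nu_r$. Over the number of the root, $a_0\in I_l$ has probability at most $1/T$. Given that number too, the events $a_t\in I_{\nu_t}$ are independent, and each has probability $O(T^{-1/j})$. This completes the proof of Theorem~\ref{t-examples}.

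\section{Applications}\label{sec:app}
\subsection{Art galleries with curved walls}
Finite bounds on the number of guards are known for planar galleries that are piecewise convex or piecewise concave \cite{KT08}. A general semi-algebraic gallery may need infinitely many guards. Visibility in it is semi-algebraic by (F1). Every interior point sees a neighborhood of itself, which excludes case (v).

\begin{corollary}
Let $H\subseteq\RR^b$ be a compact semi-algebraic set of positive volume. The least number of point guards that see a $(1-\delta)$-fraction of the volume of $H$ satisfies one of (i)--(iv). In particular, it is either $O(\log^b\frac1\delta)$, or at least $\delta^{-c}$ for all small $\delta$.
\end{corollary}

For example, take the horn $\{(x,z):~0\le x\le1,~x^2\le z\le x^2+x^k/4\}$, for an integer $k\ge2$. If two of its points see each other and their mean abscissa is $x$, then their abscissas differ by at most $x^{k/2}$, since their midpoint lies in the horn. Conversely, the guard $(x,x^2)$ sees all points with abscissa within $cx^{k/2}$ of $x$. Only a tip of length $\Theta(\delta^{1/(k+1)})$ can be ignored. So the number of guards is $\Theta(\log\frac1\delta)$ for $k=2$, and $\Theta(\delta^{-(k-2)/(2k+2)})$ for $k>2$.

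\subsection{Polyhedral approximation in $\RR^b$}
For smooth convex bodies of positive curvature, the number of facets needed for a given volume error is known asymptotically \cite{G93}. Theorem~\ref{t-main} gives coarser information, but needs neither smoothness nor curvature. Let $B$ be a box containing the body $K$, and take $Y=B\setminus K$. The points are the halfspaces containing $K$, and a halfspace hits the $y$ that it excludes.

\begin{corollary}
Let $K\subseteq\RR^b$ be a semi-algebraic convex body in the interior of a box $B$. The least number of halfspaces containing $K$ whose common intersection with $B$ has volume at most $\vol(K)+\delta$ satisfies one of (i)--(iv).
\end{corollary}

\paragraph{An open problem.} We have not shown that the exponent in case (iv) is rational. Lemma~\ref{l-rational} works because its recursion stays within the class of simplices. In Section~\ref{sec:power}, the complexity of the sets $U$ may grow without bound as $\eps\to0$.

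\appendix
\section{Finding the points without assuming a finite hitting set}\label{sec:alg}
We use the maximization oracle of \cite{E16} with accuracy $\frac12$: given a finite measure $w$ on $Y$, it returns a point $p$ with $w(S_p)\ge\frac12\sup_qw(S_q)$. The following statement combines the capped multiplicative weights of Barak, Hardt and Kale \cite{BHK09} with the rounding used in \cite{E16,ERS05}. It counts oracle calls only, and makes no claim about bit complexity.

\begin{proposition}
Consider a semi-algebraic range space, and let $0<\delta<\vol(Y)/2$. Given an integer $n\ge\tau(\delta)$, one can find $O(n\log(2n))$ points that miss volume at most $2\delta$, using $O(n\log\frac1\delta)$ oracle calls and one $\epsilon$-net computation.
\end{proposition}
\begin{proof}
Let $\mathcal W$ be the set of probability densities on $Y$ bounded by $\frac1{2\delta}$. Let $h_t(y)$ be the number of points among $p_1,\ldots,p_t$ that hit $y$, and put
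\[
\Psi_t:=\min_{w\in\mathcal W}\int w\,(h_t+\ln w).
\]
The minimizer is $w_t=\min\{\frac1{2\delta},\lambda_te^{-h_t}\}$, with $\lambda_t$ chosen to give total mass $1$. Let $p_{t+1}$ be the answer of the oracle for $w_t$, and write $S:=S_{p_{t+1}}$. An optimal set misses $w_t$-mass at most $\frac12$, so $w_t(S)\ge\frac1{4n}$.

The optimality condition for $w_t$ gives $\int w(h_t+\ln w)\ge\Psi_t+\int w\ln(w/w_t)$ for all $w\in\mathcal W$. By Jensen's inequality,
\[
\Psi_{t+1}\ge\Psi_t-\ln\int w_te^{-\mathbf 1_S}\ge\Psi_t+\Big(1-\frac1e\Big)w_t(S)\ge\Psi_t+\frac1{8n}.
\]
Let $K:=\lceil16n\ln\frac1\delta\rceil$. Since $\Psi_0\ge0$, we have $\Psi_K\ge\frac K{8n}$. If the set $\{h_K<\frac K{16n}\}$ had volume at least $2\delta$, its uniform density would give $\Psi_K<\frac K{16n}+\ln\frac1\delta\le\frac K{8n}$. So, outside volume $2\delta$, every range contains a $\frac1{16n}$-fraction of $p_1,\ldots,p_K$. The range space has finite VC-dimension, so this multiset has a $\frac1{16n}$-net of size $O(n\log(2n))$ \cite{HW87}. The net hits all these ranges.
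\end{proof}

Take $n=O(\tau(\delta/2))$ and apply this with $\delta/2$. In cases (i)--(iii), a number of oracle calls polylogarithmic in $\frac1\delta$ then yields a set that misses volume at most $\delta$ and has the optimal scale and exponent. In case (iv), every such set has size at least $\delta^{-\alpha+o(1)}$.

\end{document}
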